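\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{1}}
\newcommand{\opt}{^\star}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oT}{\overline{T}}
\newcommand{\hT}{\widehat{T}}

\title[Smoothed Analysis of Rank-One Value Iteration]{Smoothed Analysis of Rank-One Value Iteration:\\ Discount-Free Rates under a Span Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we show that randomly perturbing the costs makes the Bellman equation well conditioned modulo constants, whatever the transition probabilities are. Fix a Markov decision process (MDP) or a zero-sum stochastic game with $n$ states, $N$ state-action pairs and discount factor in $(0,1]$. Let the costs be independent with densities at most $\phi\ge1$, and let $D\ge1$. With probability at least $1-\delta$, if the optimal value function (or a bias vector) has span at most $D$, then the span error of any vector within distance $2D$ of it is at most $K$ times the span of its Bellman residual. Here $K=4N\phi D/\delta$ for MDPs and $K=20nN\phi D/\delta$ for games. As a result, damped rank-one value iteration reaches Bellman error $\varepsilon$ in $O(K^2\log(D/\varepsilon))$ iterations, and an anchored version in $O(K\log(D/\varepsilon))$. For MDPs and turn-based games, the latter finds exactly optimal policies in $O(K\log K)$ iterations. For average-cost MDPs, this is optimal up to the logarithm among methods that average Bellman iterates. For discounted MDPs with costs in $[0,1]$, we also obtain a polynomial sample bound for synchronous rank-one Q-learning. Given $D$, none of these bounds depends on the discount factor.
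\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The two classical methods for solving a $\gamma$-discounted Markov decision process (MDP) are value iteration (VI) and policy iteration (PI)~\cite{Put}. With $T$ the Bellman operator, both take the form $v_{k+1}=v_k+G_k(Tv_k-v_k)$. VI uses $G_k=I$, which is cheap but slow when $\gamma$ is near one. PI uses $G_k=(I-\gamma P_k)^{-1}$, where $P_k$ is the transition matrix of the current greedy policy. Kolarijani et al.~\cite{R1} replace $P_k$ by $\e d_k^\top$, where $d_k$ estimates its stationary distribution. This gives \emph{rank-one VI} (R1-VI),
\begin{equation}\label{eq:R1}
v_{k+1}=Tv_k+\tfrac{\gamma}{1-\gamma}\ip{d_k}{Tv_k-v_k}\e ,
\end{equation}
and a sampled counterpart, \emph{rank-one Q-learning} (R1-QL). In their main experiments these methods are nearly insensitive to $\gamma$. Their guarantees, however, are those of plain VI and Q-learning, and they list this gap first among the limitations of their work.

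The gap cannot be closed in the worst case. On a two-state MDP whose optimal values differ by one, R1-VI can need of the order of $1/(1-\gamma)$ iterations (Proposition~\ref{prop:lower}). Existing faster rates therefore depend on further properties of the instance. Rank-one and deflated methods have been analyzed through the subdominant eigenvalues of a given transition matrix~\cite{Ber95,DDVI}. For control, Lee~\cite{Lee} uses a joint spectral radius over all policies, which equals $\gamma$ as soon as one policy has two recurrent classes. Geometric convergence in the undiscounted case is known with instance-dependent rates~\cite{SF,Rev}. For irreducible games, damped relative VI is analyzed in terms of the smallest transition probability~\cite{AGNT}. Zurek and Chen~\cite{ZC} base learning algorithms on an error bound called Bellman sharpness, which they control in unichain MDPs through the deviation matrices of all policies. Without such conditions, anchoring gives a residual of order $1/k$, and this is optimal under the span condition~\cite{LR23,LR25}.

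The two-state example rests on a coincidence: two recurrent classes have almost the same average cost. This suggests smoothed analysis~\cite{ST}, in which an adversary picks the instance and the costs are then randomly perturbed. The bias vector of an ergodic game is known to be generically unique~\cite{AGH18,Hoc}, but these results are not quantitative. The closest work is that of Loff and Skomra~\cite{LS}. They give a policy iteration algorithm of polynomial smoothed complexity for \emph{deterministic} games, and leave open whether VI has polynomial smoothed complexity. For stochastic transitions, Christ and Yannakakis~\cite{CY} prove a superpolynomial smoothed lower bound for Howard's PI. Smoothed error bounds for one-shot matrix games appear in~\cite{AS}.

\medskip\noindent\textbf{Contribution.}
We leave the transitions arbitrary and perturb only the costs. Our single condition is a bound $D$ on the span of the solution. For a communicating MDP with costs in $[0,1]$, one may take $D$ to be the diameter, however slowly its policies mix. Below, $N$ is the number of state-action pairs, $\phi$ bounds the cost densities, and $\delta$ is the failure probability.
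\begin{itemize}
\item[(1)] We prove that the Bellman equation is sharp with constant $K=O(N\phi D/\delta)$ for MDPs, and $K=O(nN\phi D/\delta)$ for a general class of operators that includes concurrent games (Theorem~\ref{thm:sharp}). For MDPs and turn-based games, it follows that $I-\gamma P\opt$ at the optimal policy has at most one eigenvalue of modulus below $1/K$ (Corollary~\ref{cor:structure}). In this sense a correction of rank one is generically enough.
\item[(2)] We show that damped and anchored R1-VI converge linearly at rates that depend only on $K$ (Theorem~\ref{thm:plan}), and find exactly optimal policies in MDPs and turn-based games (Corollary~\ref{cor:exact}). This answers the question of~\cite{LS} for these two forms of VI. The answer extends to stochastic games with polynomially bounded $D$.
\item[(3)] We show that $K$ is optimal for MDPs up to a constant factor. The anchored method is optimal among averaging methods up to a logarithm (Proposition~\ref{prop:lower}). Both lower bounds use average-cost instances.
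\item[(4)] For discounted MDPs with costs in $[0,1]$, we bound the sample complexity of synchronous R1-QL with a constant step size by a polynomial in $K$, $D$ and the inverse accuracy (Theorem~\ref{thm:learn}).
\end{itemize}

\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:sharp} states the conditioning theorem. Sections~\ref{sec:plan} and~\ref{sec:learn} treat planning and learning. Section~\ref{sec:lim} discusses what remains open. The proofs are in Appendix~\ref{app}.

\medskip\noindent\textbf{Notations.}
The all-one vector is $\e$, and inequalities between vectors are entrywise. The span seminorm is $\spn(x)=\max_s x(s)-\min_s x(s)$. It is a norm on $\R^n/\R\e$. The Lebesgue measure of $S\subset\R$ is $|S|$. A function $F:\R^p\to\R$ is \emph{topical} if it is nondecreasing and $F(x+t\e)=F(x)+t$ for all $t\in\R$. Such a function satisfies $\min(x-y)\le F(x)-F(y)\le\max(x-y)$.

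\section{Optimal control with perturbed costs}\label{sec:model}

There are $n\ge2$ states. State $s$ has a finite nonempty action set $\mathcal A_s$, and $N=\sum_s|\mathcal A_s|$. For costs $c\in\R^N$ and $\gamma\in(0,1]$, we consider operators
\begin{equation}\label{eq:T}
[Tv](s)=\Lambda_s\Big(\big(c(s,a)+\gamma E_{s,a}(v)\big)_{a\in\mathcal A_s}\Big),
\end{equation}
where $\Lambda_s$ and $E_{s,a}$ are topical and vanish at $0$. The main examples are as follows.
\begin{itemize}
\item[(i)] In an \emph{MDP}, $E_{s,a}(v)=\sum_{s^+}P(s^+|s,a)v(s^+)$ and $\Lambda_s=\min$. Here $T$ is concave.
\item[(ii)] In a \emph{turn-based game}, $E_{s,a}$ is as in (i) and each $\Lambda_s$ is $\min$ or $\max$. A policy then specifies the actions of both players.
\item[(iii)] In a \emph{concurrent game}~\cite{Sha}, $E_{s,a}$ is as in (i), $\mathcal A_s$ consists of pairs of moves, and $\Lambda_s$ is the value of the matrix game.
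\end{itemize}
Nonlinear $E_{s,a}$ give rectangular robust and risk-sensitive models. We write $T_\gamma$ when the discount factor varies. The definition implies
\begin{gather}
\gamma\min(x-y)\,\e\le Tx-Ty\le\gamma\max(x-y)\,\e, \label{eq:mono}\\
\spn(T_\gamma x-T_1x)\le(1-\gamma)\spn(x). \label{eq:vanish}
\end{gather}
In particular, $T$ induces a $\gamma$-Lipschitz map on $\R^n/\R\e$.

We call $x\opt$ a \emph{solution} if $\spn(Tx\opt-x\opt)=0$. For $\gamma<1$, the solutions are the constant shifts of the fixed point $v\opt$ of $T$. For $\gamma=1$, they are the bias vectors of the average-cost problem, which need not exist or be unique. In MDPs and turn-based games, a policy that is greedy at a solution is optimal.

\medskip\noindent\textbf{The smoothed model.}
The functions $\Lambda_s$, $E_{s,a}$ and the discount factor are fixed arbitrarily. The costs $c(s,a)$ are then drawn independently, each from its own density bounded by $\phi\ge1$. For instance, one may add independent uniform noise on $[0,1/\phi]$ to any cost table.

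\section{Generic sharpness of the Bellman equation}\label{sec:sharp}

We say that $T$ is \emph{$(K,D)$-sharp} if it has a solution $x\opt$ with $\spn(x\opt)\le D$ such that
\begin{equation}\label{eq:sharp}
\spn(x-x\opt)\le K\spn(Tx-x)\qquad\text{whenever }\spn(x-x\opt)\le2D .
\end{equation}
For $\gamma<1$, inequality~\eqref{eq:sharp} always holds with $K=1/(1-\gamma)$. Our main result replaces this constant by one that involves neither $\gamma$ nor the transition probabilities.

\begin{Thm}[Generic sharpness]\label{thm:sharp}
Consider the smoothed model with any fixed $\gamma\in(0,1]$. Let $D\ge1$, $\delta\in(0,1)$, and
\begin{equation}\label{eq:K}
K=\begin{cases}4N\phi D/\delta&\text{if all $\Lambda_s$ and $E_{s,a}$ are concave, as in an MDP},\\[2pt]
20\,nN\phi D/\delta&\text{in general.}\end{cases}
\end{equation}
With probability at least $1-\delta$, the following holds: if $T$ has a solution of span at most $D$, then $T$ is $(K,D)$-sharp.
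\end{Thm}

The proof reduces the problem to one dimension. Pin the value at a state $j$ to zero, drop the equation at $j$, and treat the average cost $g$ as a free parameter. This construction is familiar from the shortest-path form of average-cost problems~\cite{Ber98}. The resulting solution is monotone in $g$, so within a bounded range it is steep only on a small set of values of $g$. That set does not depend on the costs at $j$. The true average cost does depend on them, and its sensitivities sum to at least one over all states and actions. Hence, with high probability, it avoids the steep set of some state $j$. No union bound over policies is needed.

\begin{Cor}[Structure of the optimal policy]\label{cor:structure}
In the setting of Theorem~\ref{thm:sharp}, consider an MDP or a turn-based game, and let $\zeta=\delta/(N\phi)$. With probability at least $1-2\delta$, if $T$ has a solution of span at most $D$, then $T$ is $(K,D)$-sharp and the following hold.
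\begin{itemize}
\item[(i)] There is a unique greedy policy $\pi\opt$ at $x\opt$. It is also the unique greedy policy at every $x$ with $\spn(x-x\opt)<\zeta$.
\item[(ii)] Apart from one copy of the eigenvalue $1$, every eigenvalue $\nu$ of the transition matrix $P\opt$ of $\pi\opt$ satisfies $|1-\gamma\nu|\ge1/K$.
\item[(iii)] If $\gamma=1$, then $\pi\opt$ is the unique optimal policy for every discount factor $\gamma'$ with $0<1-\gamma'<\zeta/(4KD)$.
\end{itemize}
\end{Cor}

Strategy iteration takes a number of steps polynomial in $N$ and $1/(1-\gamma')$~\cite{HMZ}. Thus (iii) also extends the polynomial smoothed bound of~\cite{LS} for mean-payoff games from deterministic to stochastic transitions, provided that $D$ is polynomial.

\begin{Rem}[The span bound]\label{rem:span}
For a communicating MDP with costs in $[0,1]$, the span of the solution is at most the diameter, for every $\gamma$; see~\cite{JOA} for $\gamma=1$. For the ergodic deterministic games of~\cite{LS}, the span of a bias vector is at most $n\spn(c)$. Indeed, a gap larger than $\spn(c)$ between consecutive sorted entries would split the states into two sets, each of which one player can keep the game in. Ergodicity excludes this~\cite{AGH20}.

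No prior bound is needed in general. Applying Theorem~\ref{thm:sharp} with $D=2^i$ and failure probability $\delta/((i+1)(i+2))$ for all $i\ge0$ lets us take $D$ to be the realized span, rounded up to such a power of two. This multiplies $K$ by $O(\log^2(2D))$.
\end{Rem}

\section{Rank-one value iteration (R1-VI)}\label{sec:plan}

Perturbing the costs does not remove periodicity. If two states swap deterministically, the span of the residual of~\eqref{eq:R1} shrinks by exactly $\gamma$ per step. We therefore apply R1-VI after the aperiodicity transformation~\cite{Sch}, which replaces $T$ by $(I+T)/2$ and $\gamma$ by $(1+\gamma)/2$ without changing $v\opt$. This gives \emph{damped R1-VI}:
\begin{equation}\label{eq:damped}
v_0=0,\qquad v_{k+1}=\tfrac12(v_k+Tv_k)+\tfrac{1+\gamma}{2(1-\gamma)}\ip{d_k}{Tv_k-v_k}\e .
\end{equation}
The $d_k$ may be any probability vectors, such as the power-method estimates of~\cite{R1}. For $\gamma=1$, the last term is replaced by any multiple of $\e$.

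Algorithm~\ref{alg} uses Halpern's anchoring instead of damping, with restarts as in~\cite{PR}. Both methods evaluate $T$ once per iteration, and neither needs to know $K$, $D$ or $\phi$.

\begin{algorithm}[h]
\caption{Anchored R1-VI}\label{alg}
\begin{algorithmic}[1]
\REQUIRE operator $T$; tolerance $\varepsilon>0$; probability vector $d$
\STATE $y=0$;
\WHILE{$\spn(Ty-y)>\varepsilon$}
\STATE $x_0=y$; $i=0$;
\REPEAT
\STATE $i=i+1$; \ $x_i=\frac{2}{i+2}\,y+\frac{i}{i+2}\,Tx_{i-1}$;
\UNTIL{$\spn(Tx_i-x_i)\le\frac12\spn(Ty-y)$}
\STATE $y=x_i$;
\ENDWHILE
\STATE \textbf{return} $y$ and, if $\gamma<1$, \ $v=Ty+\frac{\gamma}{1-\gamma}\ip{d}{Ty-y}\e$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}[Convergence of R1-VI]\label{thm:plan}
Let $T$ be $(K,D)$-sharp with $K\ge1$.
\begin{itemize}
\item[(i)] With $\ell=\lceil21K^2\rceil$, the iterates~\eqref{eq:damped} satisfy $\spn(v_k-x\opt)\le D\,2^{-\lfloor k/\ell\rfloor}$. If $\gamma<1$, then also
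\[
(1-\gamma)\|v_{k+1}-v\opt\|_\infty\le\|Tv_{k+1}-v_{k+1}\|_\infty\le2D\,2^{-\lfloor k/\ell\rfloor}.
\]
\item[(ii)] For $\varepsilon\le D$, Algorithm~\ref{alg} stops after at most $1+16K\lceil\log_2(2D/\varepsilon)\rceil$ evaluations of $T$. Its output satisfies $\spn(y-x\opt)\le K\varepsilon$ and, if $\gamma<1$, $\|Tv-v\|_\infty\le\varepsilon$.
\end{itemize}
\end{Thm}

Since $D/\zeta\le K$, combining this with Corollary~\ref{cor:structure}(i) and taking $\varepsilon=\zeta/(2K)$ gives the following.

\begin{Cor}[Exact policies]\label{cor:exact}
Consider a smoothed MDP or turn-based game, with $K$ as in~\eqref{eq:K}. With probability at least $1-2\delta$, if there is a solution of span at most $D$, then the greedy policy of~\eqref{eq:damped} is optimal from some iteration $O(K^2\log K)$ on. On the same event, Algorithm~\ref{alg} with $\varepsilon=\zeta/(2K)$ returns, after $O(K\log K)$ evaluations of $T$, a vector $y$ whose greedy policy is optimal.
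\end{Cor}

To assess these bounds, call a method \emph{averaging} if $x_0=0$ and
\[
x_{k+1}\in\operatorname{conv}\{x_i,\,Tx_i: i\le k\}+\R\e .
\]
This class contains VI, R1-VI and both methods above. The next result shows that the span bound, the perturbation and the size of $K$ are all needed.

\begin{Prop}[Lower bounds]\label{prop:lower}
The following hold for every averaging method.
\begin{itemize}
\item[(i)] If the costs lie in $[0,1]$, then $\spn(x_k-x\opt)\ge\spn(x\opt)-k$ for every solution $x\opt$.
\item[(ii)] For each $\gamma\in[\frac12,1)$, there is a two-state MDP with costs in $[0,1]$ and $\spn(v\opt)=1$ on which the greedy policy at $x_k$ is suboptimal whenever $k+1<1/(2(1-\gamma))$.
\item[(iii)] Let $N\ge6$ be a multiple of $3$, $\phi D\ge8$ and $\delta\le\frac12$. There is a smoothed deterministic MDP with $\gamma=1$ whose solution is almost surely unique up to constants and has span at most $D$, with the following property. With probability at least $\delta$, inequality~\eqref{eq:sharp} fails for every $K<N\phi D/(24\delta)$, and the greedy policy at $x_k$ is suboptimal for every $k<N\phi D/(24\delta)$.
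\end{itemize}
\end{Prop}

\section{Rank-one Q-learning (R1-QL)}\label{sec:learn}

Consider an MDP with $\gamma<1$ and known costs, whose transitions are accessed through a generative model. Let
\[
[\oT q](s,a)=c(s,a)+\gamma\sum_{s^+}P(s^+|s,a)\min_{a^+}q(s^+,a^+),
\]
with fixed point $q\opt$. Let $\hT_k$ be the same operator with the expectation replaced by one fresh sample for each pair $(s,a)$. Started from $q_0=c$ and run with a constant step size $\lambda$, the R1-QL algorithm of~\cite{R1} reads
\begin{equation}\label{eq:QL}
\begin{aligned}
\hat d_k&=(1-\lambda)\hat d_{k-1}+\lambda f_k,\\
q_{k+1}&=(1-\lambda)q_k+\lambda\hT_kq_k+\tfrac{\gamma\lambda}{1-\gamma}\ip{\hat d_k}{\hT_kq_k-q_k}\e .
\end{aligned}
\end{equation}
Here $\hat d_{-1}$ is a probability vector, and $f_k$ is the image of $\hat d_{k-1}$ under the sampled transitions followed by greedy actions.

\begin{Thm}[Convergence of R1-QL]\label{thm:learn}
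Suppose that the costs lie in $[0,1]$ and that $T$ is $(K,D)$-sharp with $K,D\ge1$. For $\varepsilon,p\in(0,1)$, there are a step size $\lambda$ and an iteration count
\[
\bar k=\widetilde O\big(K^6D^2/\varepsilon^2\big),
\]
depending only on $K,D,N,\varepsilon,p$, such that with probability at least $1-p$ over the samples,
\[
\spn(q_{\bar k}-q\opt)\le\varepsilon\qquad\text{and}\qquad\|\oT q_{\bar k}-q_{\bar k}\|_\infty\le\varepsilon .
\]
The notation $\widetilde O$ hides powers of $\log(NKD/(\varepsilon p))$.
\end{Thm}

By Theorem~\ref{thm:sharp}, this applies with probability $1-\delta$ to every smoothed communicating MDP with costs in $[0,1]$ and diameter at most $D$, with $K=4N\phi D/\delta$. No mixing or ergodicity assumption on any policy is required.

\section{Limitations and future research directions}\label{sec:lim}

First, the guarantees concern the perturbed instance, at a discount factor chosen before the perturbation, and in exact arithmetic. They improve on the classical bounds when $1/(1-\gamma)$ is large compared with $K$ (with $K^2$ for the damped method), and in the average-cost case. They are not meant to predict iteration counts on small benchmarks.

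Second, $D$ can be exponential in the input size. It is of order $1/(1-\gamma)$ when different states have different optimal average costs. Proposition~\ref{prop:lower}(i) shows that averaging methods must pay for this. A correction of higher rank might handle the multichain case. Our aim is to analyze VI rather than the worst-case complexity of games, for which different algorithms have recently been found~\cite{OAI,Conc}.

Third, the upper bound on $K$ for games exceeds the lower bound by a factor of order $n$. We do not know which is correct.

Finally, the exponents in Theorem~\ref{thm:learn} are not optimized, and the analysis is synchronous. Our proofs also make no use of the stationarity of $d_k$ or $\hat d_k$, so they do not quantify the benefit of that choice.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We assume $\gamma<1$ until the last step. For a state $j$, put
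\[
g_j=(1-\gamma)v\opt(j),\qquad h_j=v\opt-v\opt(j)\e ,
\]
so that $Th_j=h_j+g_j\e$. For $g\in\R$, define a map $\Phi_{j,g}$ on $\{y:y(j)=0\}$ by $[\Phi_{j,g}y](s)=[Ty](s)-g$ for $s\ne j$. It is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$. Let $u_j(g)$ be its fixed point. We use the following properties.
\begin{itemize}
\item $u_j(g_j)=h_j$.
\item $u_j(g)$ does not depend on the costs at $j$, and it is jointly continuous in $g$ and the other costs.
\item $u_j$ is nonincreasing, and $u_j(g)(s)-u_j(g')(s)\ge g'-g$ for $g<g'$ and $s\ne j$.
\item If $T$ is concave, then each coordinate of $u_j$ is concave in $g$.
\end{itemize}
The last property holds because $u_j(g)=\lim_k\Phi_{j,g}^k(0)$, and each iterate is concave in $g$ by induction.

The first lemma traps any vector between two values of $u_j$.

\begin{Lem}\label{lem:sandwich}
Let $x(j)=0$, $\underline r=\min(Tx-x)$ and $\overline r=\max(Tx-x)$. Then
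\[
\underline r\le g_j\le\overline r\qquad\text{and}\qquad u_j(\overline r)\le x\le u_j(\underline r).
\]
\end{Lem}
\begin{proof}
The vector $z=x+\underline r\,\e/(1-\gamma)$ satisfies $Tz\ge z$, so $v\opt\ge z$. Evaluating at $j$ gives $g_j\ge\underline r$. Also $\Phi_{j,\underline r}\,x\ge x$, and iterating gives $u_j(\underline r)\ge x$. The other two inequalities are symmetric.
\end{proof}

The second lemma is the only place in this proof where randomness enters.

\begin{Lem}\label{lem:avoid}
For each $j$, let $S_j\subset\R$ be a set with $|S_j|\le t$ that depends, jointly measurably, only on the costs at states other than $j$. Then
\[
\Pr\big(g_j\in S_j\text{ for all }j\big)\le N\phi t .
\]
\end{Lem}
\begin{proof}
The map $c\mapsto v\opt$ is nondecreasing and Lipschitz, hence differentiable almost everywhere. Write $\partial_{j,a}$ for the derivative with respect to $c(j,a)$.

Increase $c(j,a)$ and let $w\ge0$ be the resulting change in $v\opt$. For $s\ne j$, inequality~\eqref{eq:mono} gives $w(s)\le\gamma\max w$. Thus $\max w=w(j)$, and consequently
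\[
0\le\partial_{j,a}v\opt(1)\le\partial_{j,a}v\opt(j).
\]
Adding $\theta$ to all costs adds $\theta/(1-\gamma)$ to $v\opt(1)$. Hence, almost surely,
\[
\sum_{j,a}\partial_{j,a}g_j\ \ge\ (1-\gamma)\sum_{j,a}\partial_{j,a}v\opt(1)=1 .
\]
All terms are nonnegative, so
\[
\Pr\big(g_j\in S_j\text{ for all }j\big)\le\sum_{j,a}\mathbb E\big[\partial_{j,a}g_j\cdot 1\{g_j\in S_j\}\big].
\]
Fix $(j,a)$ and condition on all other costs. Then $S_j$ is fixed, and $g_j=\psi(c(j,a))$ for a nondecreasing Lipschitz function $\psi$. By a change of variables, the conditional expectation is at most
\[
\phi\int_\R\psi'(\theta)\,1\{\psi(\theta)\in S_j\}\,d\theta\le\phi|S_j|\le\phi t .
\]
Summing over the $N$ pairs proves the claim.
\end{proof}

We now prove a slightly stronger form of the theorem for $\gamma<1$. The extra room is used for $\gamma=1$.

\begin{Lem}\label{lem:disc}
Let $\gamma<1$ and let $K$ be as in~\eqref{eq:K}. There is an event $\mathcal G_\gamma$ of probability at least $1-\delta$ on which the following holds. If $\spn(v\opt)\le2D$, then $\spn(x-v\opt)\le K\spn(Tx-x)$ for all $x$ with $\spn(x-v\opt)\le3D$.
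\end{Lem}
\begin{proof}
Put $t=\delta/(N\phi)$. In each case below we define sets $S_j$ as in Lemma~\ref{lem:avoid}, and let $\mathcal G_\gamma$ be the event that $g_j\notin S_j$ for some $j$. Fix such a $j$, and write $u=u_j$ and $h=h_j$.

Shifting $x$ by a constant changes neither side of the claim, so assume $x(j)=0$. Then $\|h\|_\infty\le2D$ and $\|x-h\|_\infty\le3D$. Let $\underline r,\overline r$ be as in Lemma~\ref{lem:sandwich}, and put $\eta=\overline r-\underline r=\spn(Tx-x)$.

\smallskip\noindent\emph{The concave case.} Here $Kt=4D$. Let
\[
b_j=\max\{g:u_j(g)\ge-2D\e\},\qquad S_j=(b_j-t,\,b_j].
\]
The maximum exists by the properties of $u_j$ listed above. Since $u(g_j)=h\ge-2D\e$, we have $g_j\le b_j$. As $g_j\notin S_j$, it follows that $g_j+t\le b_j$. Therefore
\[
u(g_j)-u(g_j+t)\le4D\e=Kt\,\e .
\]
By concavity, $u(g)-u(g')\le K(g'-g)\e$ whenever $g\le g_j$ and $g\le g'\le g_j+t$.

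If $\eta\le t$, then $\overline r\le g_j+t$, and Lemma~\ref{lem:sandwich} gives
\[
-K(\overline r-g_j)\e\le u(\overline r)-u(g_j)\le x-h\le u(\underline r)-u(g_j)\le K(g_j-\underline r)\e .
\]
Thus $\spn(x-h)\le K\eta$. If $\eta>t$, then $\spn(x-h)\le3D<K\eta$.

\smallskip\noindent\emph{The general case.} Here $Kt=20nD$. Let $\chi$ be the projection of $\R$ onto $[-5D,5D]$, and define
\[
F_j(g)=\sum_s\chi\big(u_j(g)(s)\big).
\]
This function is continuous and nonincreasing, with total variation at most $10nD$. Let $S_j$ be the union of all open intervals $(g,g')$ with $F_j(g)-F_j(g')>K(g'-g)$. By continuity, rational endpoints suffice, which gives joint measurability.

A compact subset of $S_j$ is covered by finitely many of these intervals, and in a minimal subcover no point lies in more than two. Their total length is therefore at most $2\cdot10nD/K=t$. Hence $|S_j|\le t$.

Since $g_j\in[\underline r,\overline r]$ and $g_j\notin S_j$, continuity gives $F_j(\underline r)-F_j(\overline r)\le K\eta$. For each $s$, both $x(s)$ and $h(s)$ lie in $[-5D,5D]$. By Lemma~\ref{lem:sandwich}, both also lie between $u(\overline r)(s)$ and $u(\underline r)(s)$. Therefore
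\[
\spn(x-h)\le\sum_s|x(s)-h(s)|\le F_j(\underline r)-F_j(\overline r)\le K\eta .\qedhere
\]
\end{proof}

Lemma~\ref{lem:disc} proves the theorem for $\gamma<1$. For $\gamma=1$, take $\gamma_i\uparrow1$ and let $\mathcal G$ be the event that $\mathcal G_{\gamma_i}$ occurs for infinitely many $i$. By Fatou's lemma, $\Pr(\mathcal G)\ge1-\delta$.

Work on $\mathcal G$, and let $x\opt$ be a solution for $T_1$ with $\spn(x\opt)\le D$. Write $v_\gamma$ for the fixed point of $T_\gamma$. By~\eqref{eq:vanish}, $\spn(T_\gamma x\opt-x\opt)\le(1-\gamma)D$. Since $T_\gamma$ is a $\gamma$-contraction in span,
\begin{equation}\label{eq:close}
\spn(v_\gamma-x\opt)\le D\qquad\text{and}\qquad\spn(v_\gamma)\le2D .
\end{equation}
So whenever $\mathcal G_{\gamma_i}$ occurs, every $x$ with $\spn(x-x\opt)\le2D$ satisfies
\[
\spn(x-v_{\gamma_i})\le K\spn(T_{\gamma_i}x-x).
\]
Taking $x=x\opt$ shows that $\spn(v_{\gamma_i}-x\opt)\to0$ along these indices. Passing to the limit for general $x$ gives~\eqref{eq:sharp}. \qed

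\subsection{Proof of Corollary~\ref{cor:structure}}

(i) We use the standard isolation argument~\cite{MVV,LS}. Let $\gamma<1$. Fix $(s,a)$ with $|\mathcal A_s|\ge2$, and let $v^-$ be the value of the game with this action deleted. It does not depend on $c(s,a)$.

Suppose that an action other than $a$ is greedy at $v\opt$ in state $s$. Then $v\opt=v^-$. If in addition the action value of $a$ is within $\zeta$ of $v\opt(s)$, then $c(s,a)$ lies in an interval of length $\zeta$ determined by $v^-$. This has probability at most $\phi\zeta$. By a union bound, with probability at least $1-\delta$ every state has a unique greedy action, and every other action is worse by at least $\zeta$. Intersect this event with $\mathcal G_\gamma$.

For $\gamma=1$, use these intersections in the limit argument above, and pass to a subsequence on which the greedy policy is constant. The differences between action values converge, so the margin $\zeta$ also holds at $x\opt$.

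Replacing $x\opt$ by $x$ changes the difference of two action values by at most $\spn(x-x\opt)$. This proves (i).

(ii) By (i), $T(x\opt+\theta z)=Tx\opt+\theta\gamma P\opt z$ for $z\in\R^n$ and small $\theta>0$. Hence~\eqref{eq:sharp} gives $\spn(z)\le K\spn((I-\gamma P\opt)z)$.

The eigenvalues in question are those of $P\opt$ on $\mathbb C^n/\mathbb C\e$. So there is a nonconstant complex vector $z$ with $P\opt z-\nu z\in\mathbb C\e$. Apply the last inequality to $\operatorname{Re}(\omega z)$ and maximize over $|\omega|=1$. This gives
\[
\max_{s,s'}|z(s)-z(s')|\le K\,|1-\gamma\nu|\max_{s,s'}|z(s)-z(s')| .
\]

(iii) By~\eqref{eq:vanish}, \eqref{eq:close} and~\eqref{eq:sharp}, we have $\spn(v_{\gamma'}-x\opt)\le2KD(1-\gamma')$. Therefore
\[
\spn(\gamma'v_{\gamma'}-x\opt)\le2(K+1)D(1-\gamma')<\zeta .
\]
The optimal policies for $\gamma'$ are those that are greedy for $T_1$ at $\gamma'v_{\gamma'}$. Now apply (i). \qed

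\subsection{Proof of Theorem~\ref{thm:plan}}

We use the following result of Cominetti, Soto and Vaisman~\cite[Thm.~1]{CSV}. Let $C$ be a bounded convex subset of a normed space, let $F:C\to C$ be nonexpansive, and let $x_{i+1}=(1-\lambda)x_i+\lambda Fx_i$ with $x_0\in C$ and $\lambda\in(0,1)$. Then
\[
\|Fx_\ell-x_\ell\|\le\frac{\operatorname{diam}(C)}{\sqrt{\pi\ell\lambda(1-\lambda)}} .
\]

\begin{Lem}\label{lem:halve}
Let $F$ be nonexpansive on $\R^p/\R\e$ with a fixed point $x\opt$, and suppose that~\eqref{eq:sharp} holds with $F$ in place of $T$. Let $\spn(x_0-x\opt)\le2D$. Along the iteration above, $\spn(x_i-x\opt)$ is nonincreasing. If $\ell\lambda(1-\lambda)\ge16K^2/\pi$, then $\spn(x_\ell-x\opt)\le\frac12\spn(x_0-x\opt)$.
\end{Lem}
\begin{proof}
Every ball centered at $x\opt$ is convex and invariant under $F$, which gives monotonicity. Take for $C$ the ball of radius $R=\spn(x_0-x\opt)$. The cited bound gives $\spn(Fx_\ell-x_\ell)\le R/(2K)$, and~\eqref{eq:sharp} finishes the proof.
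\end{proof}

(i) Modulo constants, \eqref{eq:damped} is this iteration with $F=T$ and $\lambda=\frac12$. Since $\spn(v_0-x\opt)\le D$ and $21>64/\pi$, Lemma~\ref{lem:halve} gives the first claim.

Let $\gamma<1$, $r=Tv_k-v_k$ and $z=v_k+r/2$. By~\eqref{eq:mono}, the entries of $Tz-z=(Tz-Tv_k)+r/2$ lie in $\frac{1+\gamma}{2}[\min r,\max r]$. The rank-one term in~\eqref{eq:damped} subtracts $\frac{1+\gamma}{2}\ip{d_k}{r}$ from each entry of this residual, and that number lies in the same interval. Hence
\[
\|Tv_{k+1}-v_{k+1}\|_\infty\le\spn(r)\le2\spn(v_k-x\opt).
\]
The bound on $\|v_{k+1}-v\opt\|_\infty$ follows because $T$ is a $\gamma$-contraction.

(ii) We recall the standard estimate for Halpern's iteration~\cite{SS}. Consider one pass of the outer loop, and put $R=\spn(y-x\opt)$ and $\beta_i=2/(i+2)$. All $x_i$ and $Tx_i$ lie within span distance $R$ of $x\opt$. In particular, $R\le D$ in every pass, and $\spn(Tx_i-y)\le2R$. For $i\ge1$,
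\[
x_{i+1}-x_i=(1-\beta_{i+1})(Tx_i-Tx_{i-1})+(\beta_i-\beta_{i+1})(Tx_{i-1}-y).
\]
Induction gives $\spn(x_i-x_{i-1})\le4R/(i+2)$. Also $Tx_i-x_{i+1}=\beta_{i+1}(Tx_i-y)$. Together with~\eqref{eq:sharp} at $y$, this yields
\[
\spn(Tx_i-x_i)\le\frac{8R}{i+3}\le\frac{8K}{i+3}\spn(Ty-y).
\]
So each pass ends within $16K$ steps. The initial residual has span at most $2D$, and each pass halves it, which gives the evaluation count. The bound on $\spn(y-x\opt)$ is~\eqref{eq:sharp}.

Finally, with $r=Ty-y$, we have $Tv-v=T(Ty)-Ty-\gamma\ip{d}{r}\e$. By~\eqref{eq:mono}, its entries are at most $\gamma\spn(r)\le\varepsilon$ in absolute value. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(i) We have $\spn(Tx)\le1+\spn(x)$, so $\spn(x_k)\le k$ by induction.

(ii) In each state one may stay, or switch at cost $1$. Staying costs $0$ in state $1$ and $2(1-\gamma)$ in state $2$. Then $v\opt=(0,1)$, and staying in state $2$ is suboptimal. Normalize the iterates so that $x_k(1)=0$. By induction, $0\le x_k(2)\le2(1-\gamma)k$. Staying in state $2$ is therefore the unique greedy action while $2(1-\gamma)(k+1)<1$.

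(iii) Take a hub $o$ and $M=N/3$ leaves. Each leaf $s$ has a loop, with cost $c_s$ uniform on $[0,1/\phi]$, and a move to the hub. The hub has a move to each leaf. All move costs are uniform on $[D/2-1/\phi,D/2]$, so they exceed all loop costs.

Let $j_1$ and $j_2$ be the leaves with the smallest and second smallest loop costs. Put $g=c_{j_1}$ and $\Delta=c_{j_2}-g$. Almost surely $\Delta>0$, and the equation $Th=h+g\e$ is solved by
\[
h(j_1)=0,\qquad h(o)=c(o\to j_1)-g,\qquad h(s)=c(s\to o)-g+h(o)
\]
for the other leaves $s$. These leaves have $h(s)\in[D/2,D]$, and $0\le h(o)\le D/2$, so $\spn(h)\le D$. In any solution the optimal average cost is $g$, which forces every leaf other than $j_1$ to move and the hub to choose $j_1$. So $h$ is unique up to constants.

The spacing of uniform order statistics satisfies $\Pr(\phi\Delta>\theta)=(1-\theta)^M$. Take $\theta=2\delta/M$. With probability at least $1-e^{-2\delta}\ge\delta$, we get $\Delta\le6\delta/(N\phi)$, that is,
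\[
\frac{D}{4\Delta}\ge\frac{N\phi D}{24\delta}.
\]

Let $x$ agree with $h$ except that $x(j_2)=D/4$. Since $D/4\ge2/\phi$, the hub still prefers $j_1$. The residual $Tx-x$ therefore equals $g$ away from $j_2$, and it lies in $[g,g+\Delta]$ at $j_2$. As $D/4\le\spn(x-h)\le D$, inequality~\eqref{eq:sharp} requires $K\ge D/(4\Delta)$.

Now normalize the iterates so that $x_k(j_1)=0$. If $x\ge0$ and $x(j_1)=0$, then
\[
Tx\ge g\e,\qquad[Tx](j_1)=g,\qquad[Tx](j_2)\le g+\Delta+x(j_2).
\]
By induction, $x_k\ge0$ and $x_k(j_2)\le k\Delta$. When $k\Delta<D/4$, the loop at $j_2$ has action value below $1/\phi+D/4\le D/2-1/\phi$, so it is the unique greedy action. Its average cost $g+\Delta$ is suboptimal. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

\emph{Step 1: sharpness of $\oT$.} Let $\spn(q-q\opt)\le2D$ and $x(s)=\min_aq(s,a)$. Then $\spn(x-v\opt)\le2D$. Since $[Tx](s)=\min_a[\oT q](s,a)$, we also have $\spn(Tx-x)\le\spn(\oT q-q)$. With $K'=K+1$, it follows that
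\[
\spn(q-q\opt)\le\spn(q-\oT q)+\spn(x-v\opt)\le K'\spn(\oT q-q).
\]
So Lemma~\ref{lem:halve} applies to $\oT$ with constant $K'$.

\smallskip\noindent\emph{Step 2: parameters and noise.} For $\lambda\le\frac12$, set
\begin{gather*}
\ell=\lceil11K'^2/\lambda\rceil,\qquad J=\lceil\log_2(40D/\varepsilon)\rceil,\qquad\bar k=2\ell J,\\
\omega=3D\sqrt{2\lambda\log\big(2(N+1)\bar k/p\big)},\qquad\rho=24K'^2\omega .
\end{gather*}
Choose $\lambda$ so that $4\rho\le\varepsilon/40$. This is possible with $1/\lambda=\widetilde O(K^4D^2/\varepsilon^2)$, which gives the stated $\bar k$.

Let $e_k=\spn(q_k-q\opt)$, so that $e_0\le D$. Define
\[
\xi_k=(\hT_kq_k-\oT q_k)\cdot1\{e_0,\dots,e_k\le2D\}.
\]
These are martingale differences, and $\|\xi_k\|_\infty\le3D$ because $\spn(\min_aq_k)\le D+e_k$.

Fix a state-action pair $i_0$ with point mass $\iota$, and put $w_k=(1-\gamma)\iota+\gamma\hat d_{k-1}$. This probability vector is determined before the samples of iteration $k$ are drawn. Starting from zero, define
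\[
W_{k+1}=(1-\lambda)W_k+\lambda\xi_k,\qquad V_{k+1}=(1-\lambda)V_k+\lambda\ip{w_k}{\xi_k}.
\]
We have $\sum_{i\ge0}\lambda^2(1-\lambda)^{2i}\le\lambda$. By Azuma's inequality and a union bound, with probability at least $1-p$ we have $\|W_k\|_\infty\le\omega$ and $|V_k|\le\omega$ for all $k\le\bar k$. We work on this event.

\smallskip\noindent\emph{Step 3: the span error.} Let $z_k=q_k-W_k$. As long as $e_0,\dots,e_k\le2D$, we have, modulo constants,
\[
z_{k+1}=(1-\lambda)z_k+\lambda\oT(z_k+W_k).
\]
This differs from an exact damped step by at most $2\lambda\omega$ in span. The exact step is nonexpansive. Over at most $\ell$ steps, the deviation from the exact iteration is therefore at most $2\lambda\ell\omega\le\rho$.

Since $\ell\lambda(1-\lambda)\ge16K'^2/\pi$, Lemma~\ref{lem:halve} shows that each block of $\ell$ steps halves $\spn(z_k-q\opt)$ and then adds at most $\rho$. Within a block, this quantity grows by at most $\rho$. Thus $\spn(z_k-q\opt)\le D2^{-\lfloor k/\ell\rfloor}+3\rho$, and
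\[
e_k\le D2^{-\lfloor k/\ell\rfloor}+4\rho .
\]
Both bounds are at most $2D$, so by induction they hold for all $k\le\bar k$. In particular, $e_k\le\varepsilon/20$ for $\ell J\le k\le\bar k$.

\smallskip\noindent\emph{Step 4: the constant component.} Let $y_k=(1-\gamma)(q_k-q\opt)(i_0)$. Since the costs lie in $[0,1]$, we have $|y_0|\le1$. The vector $q_k-q\opt-y_k\e/(1-\gamma)$ has $\infty$-norm at most $e_k$, so
\begin{equation}\label{eq:level}
\|\oT q_k-q_k+y_k\e\|_\infty\le2e_k .
\end{equation}
The update~\eqref{eq:QL} gives $y_{k+1}=y_k+\lambda\ip{\hat w_k}{\hT_kq_k-q_k}$, where $\hat w_k=(1-\gamma)\iota+\gamma\hat d_k$. This is a probability vector, and $\|\hat w_k-w_k\|_1\le2\lambda$. Using~\eqref{eq:level}, we obtain
\[
|y_{k+1}-V_{k+1}|\le(1-\lambda)|y_k-V_k|+\lambda(2e_k+6\lambda D).
\]
Hence $|y_k-V_k|\le7D$ for all $k\le\bar k$. Apply the recursion from $\ell J$ to $\bar k$, using $(1-\lambda)^\ell\le\frac12$ and $6\lambda D\le2\omega$. This gives
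\[
|y_{\bar k}|\le7D\,2^{-J}+\varepsilon/10+3\omega\le\varepsilon/2 .
\]
By~\eqref{eq:level}, $\|\oT q_{\bar k}-q_{\bar k}\|_\infty\le\varepsilon/2+\varepsilon/10\le\varepsilon$. \qed

\end{document}
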